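# A square-root law for Gaussian quantum repeaters in pure-loss networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the asymptotic secret key rate scales with loss in networks of pure-loss links whose relays have ideal quantum memories, perform only Gaussian operations, and keep no secrets. Classical processing and two-way public communication are unrestricted. Let $\eta$ be the transmissivity of the best path between the two users. One relay at its midpoint yields $\sqrt\eta/12$ bits per use with Gaussian operations at all three parties, which exceeds the repeaterless capacity beyond 25 dB of loss. A variant achieves $\sqrt\eta/412$ and, given trusted ideal heterodyne detectors at the users, is secure against arbitrary attacks by a dishonest relay. Conversely, no number or arrangement of Gaussian relays gives more than $c\sqrt\eta$, even to users with unrestricted operations, where $c$ depends only on the links attached to the users. Up to a factor of this kind, we find the capacity of every network and prove a strong converse. The same law governs entanglement distribution between unrestricted users.

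## I. Introduction

Photon loss limits the range of quantum key distribution (QKD). The key rate of a line of transmissivity $\eta$ is at most linear in $\eta$ at high loss [1], and its capacity is $-\log_2(1-\eta)$ [2]. Quantum repeaters [3] overcome this limit, and one ideal repeater at the midpoint changes the scaling to $\sqrt\eta$ [4]. Known schemes that beat the limit use some non-Gaussian element, such as heralded memories [5], single-photon interference [6] or noiseless amplifiers [7]. This includes the recent twin-field protocols with Gaussian modulation [8].

Continuous variable (CV) systems would be most convenient if squeezers, linear optics and homodyne detectors sufficed. A series of no-go theorems suggests that they do not. Gaussian operations can neither distil entanglement from Gaussian states [9] nor protect such states against Gaussian errors [10]. Namiki et al. [11] proved that Gaussian channels inserted in a lossy line do not act as repeaters. Ahmed and Smith [12] extended this, for the unassisted quantum capacity, to chains of stations that make Gaussian measurements and communicate with one another. They left general networks open.

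Key distribution has a further resource. As Lami, Mišta and Adesso [13] emphasise, following [14], the classical processing in a Gaussian protocol is arbitrary, so the state need not stay Gaussian. They nevertheless bound the key that two parties can extract from a given Gaussian state in terms of its Rényi-2 Gaussian entanglement of formation.

In this paper we ask what their class of operations can do in a network, where the users' messages may steer the relays. We find that *a fully Gaussian repeater exists, and its advantage cannot be iterated*.

After fixing notation (Section II) and the model (Section III), we prove two main bounds in Section IV. Consider a network of pure-loss links and Gaussian relays with ideal memories and public outcomes. Let $\eta_{uv}$ be the transmissivity of the best path between nodes $u$ and $v$, with $\eta_{vv}=1$. For users $A$ and $B$, set

$$
\eta_*:=\max_v\,\min\{\eta_{Av},\eta_{vB}\}\ \le\ \sqrt{\eta_{AB}}\,. \tag{1}
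$$

First, the rate $\eta_*/12$ is achievable with Gaussian operations everywhere (Theorem 2). Second, even unrestricted users cannot exceed $\eta_*$ by more than a factor fixed by the links attached to them (Theorem 3). This factor does not depend on the rest of the network.

These results assume that the relays follow the protocol. In Section V we remove this assumption from the lower bound, with a smaller constant and trusted ideal detectors at the users. We also allow a small constant amount of memory loss and input-referred excess noise (Theorem 7). Section VI treats chains, lattices and entanglement distribution, and Section VII concludes. Technical lemmata are proved in the Appendix.

## II. Continuous variable basics

We refer to [15] for the following standard material.

### A. Gaussian states and operations

A Gaussian state is specified by its mean and its quantum covariance matrix (QCM). The latter is a real symmetric matrix $V\ge i\Omega$, where $\Omega$ is the symplectic form, and the vacuum has $V=I$. Gaussian unitaries act by symplectic congruence. If $V_{AB}\ge\Gamma_A\oplus\Gamma_B$ for some QCMs $\Gamma_A,\Gamma_B$, the state is separable [16].

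For a real symmetric block matrix $W\ge0$, the Schur complement $\widetilde W$ of the second block is the real symmetric matrix satisfying

$$
\xi^\dagger\widetilde W\xi=\min_\zeta\,(\xi\oplus\zeta)^\dagger W(\xi\oplus\zeta), \tag{2}
$$

with $\xi,\zeta$ complex. Homodyning a position deletes the conjugate momentum from the QCM and takes the Schur complement of the measured coordinate. The outcome affects only the mean.

The attenuator $\mathcal E_{\eta,\nu}$ mixes a mode, at transmissivity $\eta$, with a thermal environment of mean photon number $\nu$. It multiplies that mode's rows and columns of $V$ by $\sqrt\eta$ and adds $(1-\eta)(2\nu+1)I_2$ to its block. Pure loss is the case $\nu=0$.

Heterodyne detection of $m$ modes is the POVM $|a\rangle\langle a|\,d^{2m}a/\pi^m$, where $|a\rangle$ is a coherent state. For two $m$-mode systems, the components of $\hat u=\hat a-\hat b^\dagger$ are commuting normal operators. Their joint measurement, the *Bell measurement*, needs only balanced beam splitters and homodyne detectors. On $|a,b\rangle$ its outcome is $a-\bar b+w$, with $w$ a standard complex Gaussian vector.

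### B. Interferometers

A unitary matrix $U\in\mathrm U(n)$ defines a passive Gaussian unitary by $\hat U|\alpha\rangle=|U\alpha\rangle$. The $k$-photon subspace, with projector $\Pi_k$, is irreducible under these operators and has dimension $d_{n,k}=\binom{n+k-1}{k}$. Let $J_U$ denote $\hat U$ followed by $\langle0|$ on the last $n-m$ modes. For the Haar measure $dU$, Schur's lemma gives

$$
\int \Pi_kJ_U^\dagger J_U\Pi_k\,dU=\frac{d_{m,k}}{d_{n,k}}\,\Pi_k . \tag{3}
$$

## III. Gaussian repeater protocols

A *network* $\mathcal N$ is a finite connected graph. Its nodes are the users, Alice ($A$) and Bob ($B$), and the relays. Each link $l$ is a pure-loss channel of transmissivity $\eta_l\in(0,1)$, usable in either direction. The transmissivity of a path is the product over its links. An *access link* is one incident to $A$ or $B$.

An *$n$-use protocol* starts with no shared states and has a bounded number of steps of three kinds.

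1. A user applies an arbitrary instrument in their laboratory and publishes its outcome. Private data remain in the laboratory.
2. A relay appends a vacuum mode, applies a Gaussian unitary, or homodynes a mode and publishes the outcome. These operations generate all Gaussian preparations and measurements.
3. A node sends one mode through a link. Each link is used at most $n$ times in total.

Each step may depend on the public transcript in any measurable way. Storage is noiseless, and there is no energy constraint.

At the end the users measure their keys $S,S'\in\{1,\dots,D\}$. Eve's system $E$ consists of the transcript, the environments of all links, and every mode left at a relay. The relays thus hide nothing from her, as in the key repeater setting of [17]. The protocol has error $\epsilon$ if

$$
\tfrac12\|\omega_{SS'E}-\kappa_D\otimes\omega_E\|_1\le\epsilon,\qquad \kappa_D:=\frac1D\sum_s|ss\rangle\langle ss| .
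$$

**Definition 1.** $K(\mathcal N)$ is the supremum of the rates $\liminf_n\frac1n\log_2D$ attainable with vanishing error. $K^{\rm G}(\mathcal N)$ is the same supremum when the users' quantum operations are Gaussian too. As in [13], the users may then keep outcomes private, use private randomness, and process classical data arbitrarily.

Clearly $K^{\rm G}\le K$.

## IV. Bounds to key distribution with Gaussian repeaters

### A. A fully Gaussian repeater

**Theorem 2.** *For every network, $K^{\rm G}(\mathcal N)\ge\eta_*/12$.*

The idea is as follows. A relay shares $n$ entangled pairs with Alice through a line of transmissivity $\lambda$. Her measurement displaces each stored mode by about $\sqrt\lambda$, which is too little to swap efficiently. However, she knows the displacement vector. She can therefore name an interferometer that gathers it into about $\lambda n$ modes, each displaced by a constant amount, without revealing those displacements.

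Publishing a random rotation that takes the data to a chosen vector is the device of multidimensional reconciliation [18]. Here the rotation is carried out on the relay's quantum memory. Its effect resembles virtual noiseless amplification [19], without the post-selection. The source below follows the leakage-free preparation of [20], and masking one user's signal with the other's is familiar from classical untrusted relaying [21].

*Proof.* Put $\lambda=\eta_*$. Take a node attaining (1) and best paths to it from $A$ and from $B$. Call Charlie the first node of Alice's path that lies on Bob's. His paths to the users share no link and have transmissivity at least $\lambda$. The other relays forward their inputs, and Charlie attenuates so that both transmissivities equal $\lambda$. If Charlie is a user, that user plays both roles.

Rescale positions so that the vacuum has variance 1. Let $\varphi_v$ be the square root of the centred normal density of variance $v$, extended to vectors as a product. Charlie prepares $n$ copies of the Gaussian state with wave function $\varphi_1(s)\varphi_\lambda(c-s)$, stores the modes $c$, and sends the modes $s$ to Alice. With $x$ and $z$ the positions of Alice's and Eve's modes, the wave function becomes $\varphi_1(x)\Psi_x(c,z)$, where

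$$
\Psi_x(c,z):=\varphi_1(z)\,\varphi_\lambda\big(c-\sqrt\lambda\,x-\sqrt{1-\lambda}\,z\big).
$$

Alice homodynes and obtains a standard normal vector $x\in\mathbb R^n$, leaving Charlie and Eve in the state $\Psi_x$. This state has two useful properties.

(a) Rotating both $c$ and $z$ by an orthogonal matrix $O$ turns $\Psi_x$ into $\Psi_{Ox}$. When $O$ is public, we may assume that Eve performs her rotation, since it is reversible.

(b) If Charlie measures the momentum of $c_j$, then $x_j$ survives only in a global phase, because a translation in $c_j$ becomes a phase under Fourier transformation.

Fix $r<\lambda/6$ and $m=\lfloor rn\rfloor$. Alice privately draws $a\in\mathbb R^m$ with independent centred normal entries of variance $6/\lambda$. With probability tending to one, $|a|\le|x|$. She then sets

$$
x'=\big(a,\sqrt{|x|^2-|a|^2},0,\dots,0\big)
$$

and publishes an orthogonal matrix $O$, chosen uniformly subject to $Ox=x'$. The direction of $x$ is uniform and independent of $(a,|x|)$. Hence $O$ is Haar distributed and independent of $x'$. Charlie applies $O$ to his memory and obtains $\Psi_{x'}$.

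In the analysis we replace the branch $|a|>|x|$ by one with an independent Haar matrix and the state $\Psi_{(a,0)}$. This changes the error by $o(1)$ and makes $a$ exactly Gaussian.

The same is done on Bob's side, with a vector $b$. Charlie now mixes the first $m$ modes of his two memories pairwise on balanced beam splitters. By (a), $m$ of the outputs are in the state $\Psi_{(a-b)/\sqrt2}$. He measures their positions and the momenta of all his other modes, and publishes the results.

By (b), Eve's entire system depends on $(a,b)$ only through $a-b$. The position outcomes are $c=\sqrt{\lambda/2}\,(a-b)+w$, with $w$ standard normal and independent of $(a,b)$. Bob computes

$$
y=b+\sqrt{2/\lambda}\;c=a+\sqrt{2/\lambda}\;w .
$$

The coordinates are i.i.d., and

$$
I(a_j:y_j)=\tfrac12\log_2(1+3)=1,\qquad I(a_j:a_j-b_j)=\tfrac12 .
$$

We now use one-way key agreement [22, 23]. For i.i.d. triples $(X,Y,Z)$ with $X,Y$ finite-valued, Slepian–Wolf coding and two-universal hashing of $X$ achieve every rate below $I(X:Y)-I(X:Z)$, with vanishing error, against a holder of $Z$.

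Finite quantisations of $a_j$ and $y_j$ approach the first mutual information and do not increase the second. Secrecy depends only on the joint state of $a$ and $E$, which a holder of $a-b$ can simulate. Every rate below $r/2$ is therefore achievable. Letting $r\to\lambda/6$ concludes the proof. $\square$

There is no conflict with [11, 12], where the stations receive no classical messages from the users. The bounds of [13] do not apply either, because they concern a Gaussian state fixed before the discussion begins. Here the swap is chosen after the users have measured.

### B. A converse for all networks

**Theorem 3.** *Every $n$-use protocol with error $\epsilon<1$ satisfies*

$$
\log_2D\le n\sum_{l\ \mathrm{access}}\log_2\Big(1+\frac{\eta_*}{1-\eta_l}\Big)+2\log_2\frac1{1-\epsilon}. \tag{4}
$$

*In particular,*

$$
\frac{\eta_*}{12}\le K^{\rm G}(\mathcal N)\le K(\mathcal N)\le\frac{\eta_*}{\ln2}\sum_{l\ \mathrm{access}}\frac1{1-\eta_l}. \tag{5}
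$$

For a single link, the rate in (4) is exactly $-\log_2(1-\eta)$.

As in [24], we compare the protocol with a process whose output is separable. Cut bounds obtain such a process by making all links across a cut entanglement breaking. We show that far less noise disables Gaussian relays. To do so, we share the uncertainty relation of each relay between Alice and Bob. Rescaled symplectic forms also appear in the extendibility conditions of [12, 25].

**Definition 4.** Let $h$ assign a number $h_v\in[0,1]$ to each node, with $h_A=1$ and $h_B=0$. Write $\Omega^h=\bigoplus_vh_v\Omega_v$, where $\Omega_v$ is the symplectic form of the modes at $v$. A QCM is *$h$-split* if $V=V'+V''$ with $V',V''$ real symmetric and

$$
V'\ge i\Omega^h,\qquad V''\ge i\Omega^{1-h}.
$$

Averaging with the complex conjugates shows that $V',V''\ge0$.

**Lemma 5.** *Being $h$-split is preserved by appending a Gaussian state at one node, by local Gaussian unitaries, and by homodyne detection. It is preserved by sending a mode from $u$ to $v$ through $\mathcal E_{\eta,\nu}$, provided that*

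$$
(1-\eta)\nu\ge\max\{0,\ \eta h_u-h_v,\ \eta(1-h_u)-(1-h_v)\}. \tag{6}
$$

*Moreover, the $AB$ marginal of an $h$-split Gaussian state is separable.*

*Proof.* A QCM $\Gamma$ appended at $v$ splits as $h_v\Gamma+(1-h_v)\Gamma$. Local symplectic matrices preserve $\Omega^h$ and $\Omega^{1-h}$.

For homodyne detection, first delete the conjugate momentum. The row and column of $\Omega^h$ belonging to the measured position then vanish. Thus (2) gives $\widetilde{V'}\ge i\Omega^h$ on the remaining modes, and likewise for $V''$. It also gives $\widetilde V\ge\widetilde{V'}+\widetilde{V''}$, and the difference can be absorbed into the first summand.

For a transmission, put $\alpha=h_v-\eta h_u$ and $\beta=(1-h_v)-\eta(1-h_u)$. Rescaling the mode by $\sqrt\eta$ changes its coefficient in the inequality for $V'$ from $h_u$ to $\eta h_u$. Since $|\alpha|I_2\ge i\alpha\Omega$ on one mode, adding $|\alpha|I_2$ changes it to $h_v$. Similarly, we add $|\beta|I_2$ to $V''$. The channel supplies enough noise for both, because $\alpha+\beta=1-\eta$ and hence

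$$
|\alpha|+|\beta|=1-\eta+2\max\{0,-\alpha,-\beta\}\le(1-\eta)(2\nu+1).
$$

Finally, $V'_{AB}\ge i\Omega_A\oplus0_B$. By (2), the Schur complement $\Gamma_A$ of the $B$ block of $V'_{AB}$ satisfies $\Gamma_A\ge i\Omega_A$ and $V'_{AB}\ge\Gamma_A\oplus0$. In the same way $V''_{AB}\ge0\oplus\Gamma_B$ for a QCM $\Gamma_B$. Therefore $V_{AB}\ge\Gamma_A\oplus\Gamma_B$. $\square$

**Lemma 6.** *Let $\nu_l=\eta_*/(1-\eta_l)$ on access links and $\nu_l=0$ elsewhere. There is an $h$ for which (6) holds on every link in both directions.*

*Proof.* Set

$$
s_v=\min\{1,\eta_*/\eta_{vB}\},\qquad t_v=\min\{1,\eta_*/\eta_{Av}\},\qquad \tilde h_v=\frac{s_v}{s_v+t_v}.
$$

By (1), at least one of $s_v,t_v$ equals 1. Let $l$ join $u$ and $v$. Extending paths by $l$ shows that $s_v\ge\eta_ls_u$ and $t_v\ge\eta_lt_u$, and the same holds with $u,v$ exchanged.

We claim that $\tilde h_v\ge\eta_l\tilde h_u$. If $s_v=1$, then

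$$
\frac1{\tilde h_v}=1+t_v\le\frac{1+t_u/s_u}{\eta_l}=\frac1{\eta_l\tilde h_u}.
$$

If $t_v=1$, then $t_u\ge\eta_l$. Since $s_u=1$ or $t_u=1$, we have $s_u+t_u\ge1+\eta_ls_u$, and so

$$
\tilde h_v=\frac{s_v}{1+s_v}\ge\frac{\eta_ls_u}{1+\eta_ls_u}\ge\eta_l\tilde h_u .
$$

By symmetry, $1-\tilde h_v\ge\eta_l(1-\tilde h_u)$. The right-hand side of (6) thus vanishes for $\tilde h$.

Define $h$ by resetting the values at $A$ and $B$ to 1 and 0. Each changes by at most $\eta_*$, since $1-\tilde h_A\le t_A=\eta_*$ and $\tilde h_B\le s_B=\eta_*$. On a link with exactly one user as an endpoint, the right-hand side of (6) is now at most $\eta_*$. On a link joining $A$ to $B$, it equals $\eta_l\le\eta_{AB}\le\eta_*$. $\square$

*Proof of Theorem 3.* Let the users keep the dilating systems of their instruments, and make their final key measurements projective. This changes neither the keys nor Eve's system. Conditioned on the transcript, the joint state of the laboratories and Eve is now pure.

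Consider the *noisy run*, in which the same protocol is executed over the channels $\mathcal E_{\eta_l,\nu_l}$ of Lemma 6. We claim that it leaves the laboratories in a separable state for almost every transcript.

Let $\mathcal S$ be the trace-norm closed convex cone generated by the operators

$$
(F_A\otimes F_B)\,\rho\,(F_A\otimes F_B)^\dagger . \tag{7}
$$

Here $\rho$ is an $h$-split Gaussian state of the relays' modes and of finitely many auxiliary modes at $A$ and $B$. The bounded operators $F_A,F_B$ map the auxiliary modes into the users' laboratories. The initial state lies in $\mathcal S$.

We check that every step preserves $\mathcal S$. For a measurement, we first consider the completely positive map associated with a measurable set of outcomes. By linearity and continuity, it suffices to act on (7).

- A user's operation multiplies $F_A$ or $F_B$ by Kraus operators and sums the results.
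- A relay's operation, or a transmission between relays, commutes with $F_A\otimes F_B$. By Lemma 5, it turns $\rho$ into a mixture of $h$-split Gaussian states.
- A mode arriving at a user becomes a new auxiliary mode, on which that user's operator acts as the identity. Lemma 5 again applies.
- Suppose Alice sends a mode $M$. By truncation in the Fock basis and closedness of $\mathcal S$, we may assume $F_A=\sum_{j\le J}F_j\otimes|j\rangle_M$. Append to $\rho$, at $A$, a two-mode squeezed vacuum $\sum_jc_j|jj\rangle_{M'M}$ with all $c_j>0$. Replace $F_A$ by $\sum_{j\le J}c_j^{-1}F_j\otimes\langle j|_{M'}$. The operator (7) is unchanged, but $F_A$ no longer acts on $M$. The transmission now acts directly on an $h$-split Gaussian state. Bob's case is identical.

A closed convex cone in a separable Banach space is a countable intersection of closed half-spaces. Hence the state conditioned on an individual outcome also lies in $\mathcal S$ almost surely. By induction, the final conditional state lies in $\mathcal S$. The last statement of Lemma 5 then proves the claim.

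Now pad the protocol so that each link is used exactly $n$ times. A thermal environment is a mixture of Fock states in which the vacuum has weight $1/(1+\nu_l)$. The noisy run is therefore a mixture containing the true run with weight

$$
q=\prod_l(1+\nu_l)^{-n}.
$$

Let $\psi_t$ be the unnormalised pure state of the true run for transcript $t$, and let $\tau_t$ be its marginal on Eve. Let $\sigma_t$ be the unnormalised state of the laboratories in the noisy run. All are densities with respect to a common measure $dt$. Then $\operatorname{Tr}_E\psi_t\le\sigma_t/q$, and $\sigma_t$ is separable.

Writing $\tau_{t,s}$ for Eve's unnormalised state when $S=S'=s$, we obtain

$$
1-\epsilon\overset{1}{\le}\int dt\sum_s\Big\|\sqrt{\tau_{t,s}}\sqrt{\tau_t/D}\Big\|_1\overset{2}{\le}\int dt\,\sqrt{\frac{\operatorname{Tr}\sigma_t\,\operatorname{Tr}\tau_t}{qD}}\overset{3}{\le}\frac1{\sqrt{qD}} .
$$

Here 1 is the Fuchs–van de Graaf inequality, 2 is Lemma 10, and 3 is the Cauchy–Schwarz inequality. Taking logarithms gives (4). Together with Theorem 2 and $\ln(1+x)\le x$, this gives (5). $\square$

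## V. Security against a dishonest relay

The protocol of Theorem 2 relies on Charlie making the prescribed measurement. We now show that the users can verify secrecy themselves, as in measurement-device-independent QKD [26].

An *attack* replaces the relay and the links. It gives each user $n$ modes, in an arbitrary joint state with Eve's system, and produces the relay's announcement by any instrument on that system. The users have trusted ideal heterodyne detectors and an authenticated public channel, and they may abort. A sequence of protocols is *sound* if the subnormalised state on acceptance satisfies

$$
\|\omega^{\rm acc}_{SS'E}-\kappa_D\otimes\omega^{\rm acc}_E\|_1\to0
$$

uniformly over attacks.

We also let the honest devices be imperfect. Each line from Charlie to a user has transmissivity $\lambda$ and adds $\lambda n_{\rm ex}$ thermal photons per mode. His memory is a pure-loss channel of transmissivity $\mu\le1$.

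**Theorem 7.** *Let $N,y>0$, put $\xi=(1+N)(1+n_{\rm ex}/N)/\mu-1$, and assume $\delta_0:=\xi+y/2<e^{-2}$. For every*

$$
R<\lambda Ny\,\log_2\frac1{e^2\delta_0} \tag{8}
$$

*there is a sound sequence of fully Gaussian protocols of rate at least $R$ whose honest abort probability tends to zero. In particular, the rate $\lambda/412$ is achievable when $\mu=1$ and $n_{\rm ex}=0$.*

If $(1+\sqrt{n_{\rm ex}})^2<(1+e^{-2})\mu$, we can take $N$ near $\sqrt{n_{\rm ex}}$ and $y$ small, which gives a rate proportional to $\lambda$. An example is $\mu=0.95$ and $n_{\rm ex}=10^{-3}$.

The proof borrows from Leverrier [27] the use of an energy test with unitary symmetry, and the idea of testing correlations through error correction.

*Proof.* **Protocol.** Set

$$
\bar n=\lambda(N+n_{\rm ex}),\qquad r=y\bar n,\qquad m=\lfloor rn\rfloor,\qquad g^2=\frac{1+\bar n}{r+\bar n}.
$$

The hypothesis implies $r<1$. Fix $\delta\in(\delta_0,e^{-2})$. Choose $\theta>0$ so small that $\varrho:=\sqrt{1+\delta_0}+2\theta$ satisfies $(\varrho+\theta)^2<1+\delta$.

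1. Charlie sends each user halves of $n$ two-mode squeezed vacua with $N$ photons per mode, and stores the other halves.
2. Alice heterodynes and obtains $\alpha\in\mathbb C^n$. She aborts unless $\big||\alpha|^2-n(1+\bar n)\big|\le n^{2/3}$. Bob does the same.
3. Once both have measured, Alice draws $a$ uniformly from the sphere of radius $|\alpha|/g$ in $\mathbb C^m$. She publishes a unitary $U$, uniform subject to $U\alpha=(ga,0)$. Bob likewise obtains $b$ and publishes $U'$.
4. Charlie applies the interferometers $\bar U,\bar U'$ to his two memories. He Bell-measures their first $m$ modes and announces an estimate $\gamma$ of $a-\bar b$, whose receipt Bob acknowledges.
5. Alice rounds $a$ to the nearest point $X$ of the lattice $\theta\mathbb Z^{2m}$, so that $|X-a|\le\theta\sqrt m$. By step 2, $X$ lies in a fixed finite set. She publishes a random two-universal hash function and its $L$-bit value on $X$. Bob lists the points of that set within distance $\varrho\sqrt m$ of $\bar b+\gamma$. He aborts unless exactly one has the announced hash value.
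6. They hash their points to $\ell$ bits with a second public random two-universal function.

The lengths are

$$
L=\Big\lceil m\log_2\frac{\pi e(1+\delta)}{\theta^2}+\sqrt m\Big\rceil,\qquad \ell=\Big\lfloor m\log_2\frac1{e^2\delta}-2\sqrt m\Big\rfloor .
$$

For $\delta$ close to $\delta_0$, the rate exceeds $R$.

The cells of the listed points lie in a ball of radius $\sqrt{(1+\delta)m}$, whose volume is at most $(\pi e(1+\delta))^m$. Hence a listed point other than $X$ has the hash value of $X$ with probability at most $2^{-\sqrt m}$. Up to this error, we may suppose that Bob accepts exactly when $X$ is on his list, and that he then learns $X$.

**Honest run.** Step 2 is passed with probability tending to one, by Chebyshev's inequality.

Put $\zeta^2=\lambda\mu N(N+1)$. Given $\alpha$, the memory is a displaced thermal state with amplitude $\zeta\bar\alpha/(1+\bar n)$ and $N'=\mu N-\zeta^2/(1+\bar n)$ thermal photons per mode. Let $\hat c,\hat c'$ be the first $m$ modes of the two memories after the interferometers. Measuring $\hat c^\dagger-\hat c'$ and rescaling gives $Y=a-\bar b+w$. The noise $w$ is independent complex Gaussian, with variance per component

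$$
\Delta=\frac{(2N'+1)(1+\bar n)^2}{\zeta^2g^2}=\frac{(1+y)(1+n_{\rm ex}/N)}{\mu(1+N)}\Big(1+2\mu N+\lambda\big[(1-2\mu)N+(1+2\mu N)n_{\rm ex}\big]\Big).
$$

Since $\xi<1/7$, we have $\mu>7/8$, $N<1/7$ and $n_{\rm ex}<N/7$. The square bracket is therefore negative. Using $1+2\mu N\le(1+N)^2$, we get $\Delta\le(1+y)(1+\xi)$.

The vectors $a,b$ are independent and isotropic, so $|a-\bar b|^2/m\to\Sigma:=2(1+y)/y$ in probability. Charlie announces $\gamma=\Sigma Y/(\Sigma+\Delta)$. Then, in probability,

$$
\frac{|a-\bar b-\gamma|^2}{m}\to\frac{\Sigma\Delta}{\Sigma+\Delta}\le\frac{(1+y)(1+\xi)}{1+y(1+\xi)/2}\le1+\delta_0 .
$$

Thus $X$ is on Bob's list with probability tending to one.

**Soundness.** We may assume that the attack starts from a pure state $\psi$. For a trace non-increasing completely positive map $\Phi$ and a vector $\phi$, write $\Phi(\phi)$ for $\Phi(|\phi\rangle\langle\phi|)$. A Stinespring dilation shows that, for any projector $\Pi$,

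$$
\|\Phi(\phi)-\Phi(\Pi\phi)\|_1\le2\|\phi\|\sqrt{\operatorname{Tr}\Phi\big((I-\Pi)\phi\big)} . \tag{9}
$$

Let $P$ project onto the total photon numbers $k$ with $|k-n\bar n|\le2n^{2/3}$. The POVM element for passing step 2 is a function of $k$, because on $k$-photon states $|\alpha|^2$ has a gamma distribution with mean and variance $n+k$. If $j=|k-n\bar n|>2n^{2/3}$, Chebyshev's inequality bounds the passing probability by

$$
\frac{4(n+n\bar n+j)}{j^2}=O(n^{-1/3}).
$$

By (9), replacing $\psi$ with $(P\otimes P)\psi$ changes the accepted state by $O(n^{-1/6})$.

Lemma 11 gives an equivalent description of steps 2 and 3 on this vector. The users draw Haar unitaries $U,U'$ and apply operators $F_U,F_{U'}$, which leave them with $m$ *virtual modes* each. They obtain $a,b$ by heterodyning these modes, and continue with a probability that depends on $a,b$.

Eve's instrument depends only on $U,U'$ and commutes with the heterodyne detections, so we let it act first. For each $t=(U,U',\gamma)$, give her a purification of the conditional state. We obtain vectors $\phi_t$ of the virtual modes and $E$ with

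$$
\int\|\phi_t\|^2\,dt\le e^{O(n^{1/3})}. \tag{10}
$$

Fix $t$, and let $\Pi$ be the spectral projector of the event $|\hat u-\gamma|^2\le m\delta$ on the virtual modes. Acceptance implies $|a-\bar b-\gamma|^2\le m(\varrho+\theta)^2$. By Lemma 12(i) and (9), replacing $\phi_t$ with $\Pi\phi_t$ changes the accepted state by at most $2e^{-cm/2}\|\phi_t\|^2$, for a constant $c>0$.

After this replacement, let $\omega_x$ be Eve's unnormalised state when $X=x$ and the users accept. The corresponding POVM element is at most the integral of $|a\rangle\langle a|/\pi^m$ over one lattice cell. Lemma 12(ii) therefore gives

$$
\omega_x\le p\,\operatorname{Tr}_{AB}|\phi_t\rangle\langle\phi_t|,\qquad p:=\big(\theta^2\delta e^{1-\delta}/\pi\big)^m .
$$

We use the leftover hash lemma [23, Section 5.5] in the following form. If $\omega_x\le p\,\tau$ for all $x$, then two-universal hashing to $\ell$ bits leaves an average trace-norm distance at most

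$$
\Big(2^\ell\, p\,\operatorname{Tr}\tau\,\sum\nolimits_x\operatorname{Tr}\omega_x\Big)^{1/2}
$$

from a uniform key independent of $E$. The statement extends to infinite-dimensional $E$ by truncation.

To include the published hash value in $E$, tensor $\tau$ with the identity on $L$ bits. Since $(1+\delta)e^{-\delta}\le1$, we have $2^{\ell+L}p\le2^{1-\sqrt m}$. The distance is thus at most $2^{(1-\sqrt m)/2}\|\phi_t\|^2$.

Integrating with (10) and collecting the errors, we find

$$
\|\omega^{\rm acc}_{SS'E}-\kappa_D\otimes\omega^{\rm acc}_E\|_1\le O(n^{-1/6})+e^{O(n^{1/3})}\big(e^{-cm/2}+2^{-\sqrt m/2}\big)\to0 .
$$

None of the constants depends on the attack.

For the last claim, take $y=2N=e^{-5/2}$. The right-hand side of (8) is then $\lambda e^{-5}/(4\ln2)>\lambda/412$. $\square$

This last choice requires less than 2 dB of squeezing, at any distance.

## VI. Applications and examples

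### A. Chains and lattices

Specialising (5) gives the square-root law.

**Corollary 8.** *Consider a chain of total transmissivity $\eta$ whose two access links have transmissivity at most $1/2$. Whatever the number and positions of its Gaussian relays, $K\le6\sqrt\eta$. If one relay is at the midpoint, then*

$$
\frac{\sqrt\eta}{12}\le K^{\rm G}\le K\le6\sqrt\eta .
$$

The lower bound exceeds $-\log_2(1-\eta)$ beyond 25 dB, or 125 km of fibre at 0.2 dB/km. The rate $\sqrt\eta/412$ of Theorem 7 exceeds it beyond 56 dB.

For $k$ equal links with $k$ fixed, (5) gives $K=\Theta(\eta^{\lceil k/2\rceil/k})$ as $\eta\to0$, whereas unrestricted repeaters give $\Theta(\eta^{1/k})$ [4]. Two equally spaced Gaussian relays thus achieve $\Theta(\eta^{2/3})$, which is worse than one at the midpoint.

Multiple paths in the interior do not change the exponent. On a square grid with fixed link transmissivity $\eta_0$, users at graph distance $d$ have $K=\Theta(\eta_0^{\lceil d/2\rceil})$. Unrestricted repeaters keep the rate bounded away from zero at all distances.

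### B. Entanglement distribution

Let $Q(\mathcal N)$ be the optimal rate at which the protocols of Section III, with unrestricted users, produce ebits with vanishing error. Measuring ebits gives key, so $Q\le K$. Gaussian swapping assisted by heralded amplifiers was studied in [7]. A coherent version of our concentration step gives an explicit lower bound of the optimal order.

**Theorem 9.** *For every network, $Q(\mathcal N)\ge\eta_*/56$.*

*Proof.* Reduce to two lines of transmissivity $\lambda=\eta_*$, as in Theorem 2. Set

$$
N=\tfrac12e^{-3/2},\qquad \bar n=\lambda N,\qquad M=\frac1{2N},\qquad r=\frac{\bar n}{M},\qquad m=\lfloor rn\rfloor .
$$

Charlie distributes two-mode squeezed vacua with $N$ photons per mode. Comparing QCMs, each resulting pair equals a two-mode squeezed vacuum of modes $\hat a,\hat d$ with $\bar n$ photons, followed by an amplifier

$$
\hat c=\sqrt G\,\hat d+\sqrt{G-1}\,\hat v^\dagger,\qquad G=\frac{1+N}{1+\bar n},
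$$

where $\hat v$ is in the vacuum. These amplifiers commute with interferometers.

Before amplification, the $n$ pairs are in the state $\sum_k\sqrt{p_k}\,\Phi^{(n)}_k$. Here $\Phi^{(n)}_k$ is maximally entangled on the $k$-photon subspaces, and $p_k=d_{n,k}\bar n^k/(1+\bar n)^{n+k}$.

Alice applies the instrument with outcome $U$ and Kraus density $\sum_k\sqrt{d_{n,k}/d_{m,k}}\,J_U\Pi_k$, which is normalised by (3). Charlie applies $\bar U$ and keeps his first $m$ modes. Each $\Phi^{(n)}_k$ is invariant under the joint action of $U$ and $\bar U$. The result, before amplification, is therefore $\sum_k\sqrt{p_k}\,\Phi^{(m)}_k$.

We have $\sum_j\hat a_j\hat d_j\,\Phi^{(m)}_k=\sqrt{k(k+m-1)}\,\Phi^{(m)}_{k-1}$, and so

$$
\Big\langle\sum_j\hat a_j\hat d_j\Big\rangle=\sum_kp_k\,k\sqrt{\frac{(k+m-1)(1+\bar n)}{(k+n-1)\bar n}} .
$$

Under $p$, the ratio $k/n$ has mean $\bar n$ and converges to it in probability. Fatou's lemma gives

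$$
\limsup_n\frac1m\big\langle|\hat a-\hat d^\dagger|^2\big\rangle\le2M+1-2\sqrt{M(M+1)}\le\frac1{4M}.
$$

The same is done on Bob's side. Charlie measures $(\hat c^\dagger-\hat c')/\sqrt G$, and Alice subtracts the outcome by a displacement. The users' state then has finite energy, and their observable $\hat u$ is distributed as

$$
(\hat a-\hat d^\dagger)-(\hat b^\dagger-\hat d')-\sqrt{1-1/G}\,(\hat v-\hat v'^\dagger).
$$

The three terms are independent and centred, and $1-1/G\le N$. Hence

$$
\limsup_n\frac1m\langle|\hat u|^2\rangle\le\frac1{2M}+N=e^{-3/2}.
$$

By Lemma 13, the coherent information is at least $m/(2\ln2)-o(m)$. The hashing inequality [28] states that this many ebits per copy can be distilled from many copies of the state. It extends to finite-energy states by truncation [2]. Thus

$$
Q\ge\frac{r}{2\ln2}=\frac{\lambda e^{-3}}{4\ln2}>\frac\lambda{56}. \qquad\square
$$

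## VII. Conclusions

Gaussian relays with memory can beat direct transmission when they are steered by the users' messages. The advantage is quadratic, needs no non-Gaussian quantum operation, and can be certified against a dishonest relay. It also stops there: for fixed access links, the capacity of every pure-loss network is of order $\eta_*\le\sqrt{\eta_{AB}}$. In this setting the benchmark for non-Gaussian repeater hardware is the square-root scaling, rather than the repeaterless bound.

Our rates are asymptotic. They assume ideal classical codes, large programmable interferometers, and storage during a round of communication, so the finite-size performance remains to be studied. We have not determined the optimal constant in front of $\sqrt\eta$. We also do not know whether the growth of (5) for very short access links reflects a real effect.

## Appendix: Technical lemmata

The first lemma is a form of the privacy test bound [24] that holds in any dimension.

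**Lemma 10.** *Let $\psi$ be a vector of $ABE$ with $\operatorname{Tr}_E|\psi\rangle\langle\psi|\le\sigma$, where $\sigma$ is separable. Let $\{P_s\},\{Q_s\}$ be finite projective measurements on $A$ and $B$, and put $\tau_s=\operatorname{Tr}_{AB}[(P_s\otimes Q_s)|\psi\rangle\langle\psi|]$. For every trace-class $\tau\ge0$,*

$$
\sum_s\|\sqrt{\tau_s}\sqrt\tau\|_1\le\sqrt{\operatorname{Tr}\sigma\,\operatorname{Tr}\tau}.
$$

*Proof.* Regard $\psi$ as a Hilbert–Schmidt operator $\Psi:E\to AB$, so that $\Psi\Psi^\dagger\le\sigma$ and $\tau_s^T=\Psi^\dagger(P_s\otimes Q_s)\Psi$. There are contractions $W_s$ with

$$
\|\sqrt{\tau_s}\sqrt\tau\|_1=\big\|(P_s\otimes Q_s)\Psi\sqrt{\tau^T}\big\|_1=\operatorname{Tr}\big[W_s(P_s\otimes Q_s)\Psi\sqrt{\tau^T}\big].
$$

Put $W=\sum_sW_s(P_s\otimes Q_s)$. On product vectors,

$$
\|W(u\otimes v)\|\le\sum_s\|P_su\|\,\|Q_sv\|\le\|u\|\,\|v\| .
$$

Hence $\|W\Psi\|_2^2\le\operatorname{Tr}W\sigma W^\dagger\le\operatorname{Tr}\sigma$. The Cauchy–Schwarz inequality applied to $\operatorname{Tr}[W\Psi\sqrt{\tau^T}]$ completes the proof. $\square$

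**Lemma 11.** *In the notation of Section V, consider the POVM that produces $(U,a)$ by heterodyne detection followed by step 3. Its compression by $P$ has the form*

$$
\chi(a)\,F_U^\dagger|a\rangle\langle a|F_U\;dU\,\frac{d^{2m}a}{\pi^m},
$$

*where $0\le\chi\le1$ and $\int F_U^\dagger F_U\,dU\le e^{O(n^{1/3})}I$.*

*Proof.* With $s=|\alpha|^2$, the measure $d^{2n}\alpha/\pi^n$ is $s^{n-1}ds/(n-1)!$ times the uniform distribution of the direction. Under this measure, $U$ is Haar distributed and independent of $z=ga$, and $z$ has the measure

$$
\frac{(m-1)!}{(n-1)!}\,|z|^{2(n-m)}\,\frac{d^{2m}z}{\pi^m}.
$$

With $\hat N$ the total photon number, we also have

$$
\langle\alpha|=\langle ga|J_U=e^{-(g^2-1)|a|^2/2}\langle a|g^{\hat N}J_U .
$$

The compressed POVM therefore has density $w(|a|^2)\,PJ_U^\dagger g^{\hat N}|a\rangle\langle a|g^{\hat N}J_UP$, where

$$
w(s)=\frac{(m-1)!}{(n-1)!}\,g^{2n}s^{n-m}e^{-(g^2-1)s}\le w_0:=\frac{(m-1)!\,(n-m)!}{(n-1)!}\,\frac{g^{2n}}{(g^2-1)^{n-m}} .
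$$

Set $\chi(a)=w(|a|^2)/w_0$ and $F_U=\sqrt{w_0}\,g^{\hat N}J_UP$. By (3), the eigenvalue of $\int F_U^\dagger F_U\,dU$ on a $k$-photon subspace in the range of $P$ is

$$
w_0\,g^{2k}\frac{d_{m,k}}{d_{n,k}}=\frac{n+k}{m+k}\left[\binom{n+k}{m+k}g^{-2(m+k)}(1-g^{-2})^{n-m}\right]^{-1}.
$$

The bracket is a binomial probability. By the method of types, it is at least $(n+k+1)^{-1}e^{-(n+k)\mathcal D}$, where $\mathcal D$ is the binary relative entropy of $(m+k)/(n+k)$ with respect to $g^{-2}\in(0,1)$. These two numbers differ by $O(n^{-1/3})$, so $\mathcal D=O(n^{-2/3})$. $\square$

**Lemma 12.** *Let $0<\delta<1$ and $\gamma\in\mathbb C^m$, and let $\Pi$ be the spectral projector of $|\hat u-\gamma|^2\le m\delta$.*

*(i) Fix $\delta_1<\delta$. For any state in the kernel of $\Pi$, the heterodyne outcomes satisfy $|a-\bar b-\gamma|^2\le m(1+\delta_1)$ with probability at most $e^{-cm}$, where $c>0$ depends only on $\delta_1$ and $\delta$.*

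*(ii) For every $a\in\mathbb C^m$, we have $\|\Pi(|a\rangle\langle a|\otimes I)\Pi\|\le(\delta e^{1-\delta})^m$.*

*Proof.* We use twice that a bounded operator is determined by its expectations in coherent states.

(i) On coherent states, and hence on all states, $a-\bar b$ is distributed as $u+w$. Here $u$ is the outcome of the Bell measurement and $w$ is an independent standard complex Gaussian vector. For $s>0$,

$$
\mathbb E\,e^{-s|v+w|^2}=(1+s)^{-m}e^{-s|v|^2/(1+s)} .
$$

When $|u-\gamma|^2>m\delta$, Markov's inequality therefore bounds the probability by

$$
\exp\Big(m\Big[s(1+\delta_1)-\ln(1+s)-\frac{s\delta}{1+s}\Big]\Big).
$$

The square bracket vanishes at $s=0$ and has derivative $\delta_1-\delta<0$ there.

(ii) Comparing expectations in coherent states gives, as operators on $B$,

$$
\langle a|e^{-s|\hat u-\gamma|^2}|a\rangle=\int e^{-s|a-\bar\beta-\gamma|^2}|\beta\rangle\langle\beta|\,\frac{d^{2m}\beta}{\pi^m}.
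$$

The right-hand side is a displacement of $(1+s)^{-m-\hat N}$, so its norm is $(1+s)^{-m}$. Since $\Pi\le e^{sm\delta}e^{-s|\hat u-\gamma|^2}$,

$$
\|\Pi(|a\rangle\langle a|\otimes I)\Pi\|=\|\langle a|\Pi|a\rangle\|\le e^{sm\delta}(1+s)^{-m}.
$$

Now take $s=1/\delta-1$. $\square$

**Lemma 13.** *A finite-energy state $\rho$ of $m+m$ modes with $\langle|\hat u|^2\rangle\le m\delta$ satisfies*

$$
S(B)-S(AB)\ge m\log_2\frac1{e\delta}.
$$

*Proof.* For $0<t<1$, consider the independent modes

$$
\hat f=\frac{\hat a-t\hat b^\dagger}{\sqrt{1-t^2}},\qquad \hat f'=\frac{\hat b-t\hat a^\dagger}{\sqrt{1-t^2}} .
$$

Let $\sigma$ be thermal in these modes, with $N_1=\delta/(1-t^2)$ and $N_2$ photons per mode respectively. Its marginal $\sigma_B$ is thermal with $(N_2+t^2(N_1+1))/(1-t^2)$ photons per mode.

Monotonicity of the relative entropy gives, in nats,

$$
S(B)-S(AB)\ge\operatorname{Tr}\rho\ln\sigma-\operatorname{Tr}\rho_B\ln\sigma_B .
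$$

As $N_2\to\infty$, the right-hand side tends to

$$
-m\ln\big[(1-t^2)(1+N_1)\big]-\Big\langle\sum_j\hat f_j^\dagger\hat f_j\Big\rangle\ln(1+1/N_1).
$$

As $t\to1$, this tends to $-m\ln\delta-\langle|\hat u|^2\rangle/\delta\ge-m\ln(e\delta)$. $\square$
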